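\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{}
\renewcommand{\thecondition}{\textbf{C\arabic{condition}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Extreme survival probabilities with unknown frailty]{Extreme survival probabilities in the Cox model with an unknown frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrapolation with the Cox model presumes that no risk factor has been omitted. We remove this presumption by multiplying the hazard by an unobserved frailty, whose law is bounded away from zero and has an exponential moment but is otherwise arbitrary. The baseline and the nonzero regression parameter are also unknown. The covariates fill the corners of a polytope, and the censoring tail is bounded below by a power of the survival tail. We construct an estimator whose relative error decreases as a power of the sample size $n$, even for survival probabilities far below $1/n$. No tail model is needed at times when a polynomial number of low-risk subjects remain under observation. With a baseline of Hall type, the result extends to probabilities $n^{-K}$ for every $K$. We determine the exact minimax exponent in both cases: the unknown frailty caps it by an explicit universal function, which has a transition at $2/\pi$. In contrast, the tail index cannot be estimated at any rate valid for all such frailty laws. If the frailty may approach zero, no estimator is consistent down to $n^{-K}$, $K>1$, for all frailty laws.
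\end{abstract}

\section{Introduction}

In the proportional hazards model of \cite{Cox}, all conditional survival functions are powers of one baseline. Grama and Jaun\^atre \cite{GJ} use this to estimate rare-event probabilities from censored data. They attach a Pareto tail to the Nelson--Aalen estimator and transfer the result to every covariate value. Taking the regression parameter as known, they prove consistency and a rate for the Pareto index. Other approaches to censored extremes can be found in \cite{EFG}, \cite{BR} and, with covariates, in \cite{BO}. For the optimal estimation of a tail index and the choice of a threshold we refer to \cite{HW} and \cite{GS}.

This construction is exposed to omitted risk factors. They are usually represented by an unobserved multiplier $V$ of the hazard, called the frailty \cite{VMS}. The longest survivors are the least frail subjects, so the effect of $V$ is strongest where extrapolation takes place. For instance, let $V=v+(1-v)E$, with $0<v<1$ and $E$ standard exponential, and take two groups with cumulative hazards $Vs$ and $VRs$, where $R>1$. Their survival probabilities satisfy
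\[
\frac{S_2}{S_1^R}=\frac{(1+(1-v)s)^R}{1+(1-v)Rs}\longrightarrow\infty\quad\text{as } s\to\infty .
\]
Thus the transfer from one group to the other underestimates the probability by an unbounded factor, even if $R$ and $S_1$ are known. Fitting each tail separately is also problematic. With an exact Pareto baseline, the local tail index at time $t$ approaches its limit only at speed $1/\ln t$. This is too slow for the usual Pareto extrapolation to probabilities $n^{-K}$; see \cite{dHF} and \cite{dV} for the conditions which such extrapolation requires.

The aim of this paper is to find out whether extreme survival probabilities can be estimated when the law of $V$ is unspecified, and how accurately. We assume throughout that the covariates have a nonzero effect and fill the corners of a polytope, that $V$ has an exponential moment, and that the censoring survival function is at least a constant times $S^\gamma$. The answer depends on the lower endpoint $v$ of the law of $V$.

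Suppose that $v>0$. Write the target probability as $n^{-k/(1+\gamma)}$, and the survival probability of the lowest-risk subjects at the same time as $n^{-k_*/(1+\gamma)}$. For an arbitrary baseline and $k_*<1$, the minimax relative error is $n^{-e+o(1)}$ with $e=\min\{\kappa(k),(1-k_*)/2\}$, where
\begin{equation}\label{kappa}
\kappa(k)=\begin{cases}
\dfrac{1-k}{2} & \text{if } 0\le k\le \dfrac2\pi,\\[3mm]
\dfrac1\pi\arcsin\dfrac{2}{\pi k}-\dfrac12\Big(k-\sqrt{k^2-\dfrac4{\pi^2}}\Big) & \text{if } k>\dfrac2\pi .
\end{cases}
\end{equation}
The function $\kappa$ is positive for all $k$, although with the heaviest allowed censoring the data end at $k=1$. If the baseline satisfies a Hall condition of order $\alpha$, the restriction $k_*<1$ disappears and $(1-k_*)/2$ is replaced by its maximum with $\alpha/(2\alpha+1+\gamma)$. One estimator attains all these exponents without knowing $v$, $\alpha$ or $\gamma$.

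If $v=0$ is allowed, no estimator is consistent down to $n^{-K}$, $K>1$, for all frailty laws. For a Hall baseline, $v>0$ holds exactly when the observable conditional laws are in the Fr\'echet domain of attraction. The first-order assumption of \cite{GJ} therefore marks the boundary between the two cases.

The method has two steps. Comparing two covariate values separates the Laplace transform of $V$ from the baseline, with almost no loss of accuracy. After its leading exponential is removed, this transform is bounded in a half-plane and decays subexponentially on the real axis. Analytic continuation then carries it beyond the data with a small \emph{relative} error. The endpoint $v$ need not be estimated accurately: it suffices to take it as large as the data allow.

The model with frailty is identified by \cite{ER}. The functional equation that we use to separate its components is in the spirit of the constructive identification in \cite{KRLR}. Estimators were developed in \cite{HS} and \cite{Ho} and, for parametric frailty families, in \cite{KLF}. The frailty law among long survivors is studied in \cite{AB}. As far as we know, none of this work bounds the relative error of probabilities below $1/n$. Power laws for analytic continuation from noisy values are known in deterministic settings; see \cite{DT} and, for completely monotone functions, \cite{BG}. Complex analysis gives the minimax exponents for the unseen species problem in \cite{PW}. In these works the scale on which the function is observed is known, whereas here it is an unknown baseline. Choosing an extreme compatible model follows the one-sided inference of \cite{Do}.

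Section \ref{main} contains the model, the estimator and the result for an arbitrary baseline. Section \ref{hall} treats the Hall model and Section \ref{lower} gives the lower bounds. All proofs are in the Appendix.

\section{Main results}\label{main}

\subsection{Notations and model}

Let $X$ be the failure time, $C$ the censoring time and $Z\in\mathbb R^p$ the covariate. We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=\min\{X,C\}$ and $\Delta=\mathbf 1_{X\le C}$. The times $X$ and $C$ are independent given $Z$, and $S_C(t\mid z)=\PP(C>t\mid Z=z)$.

The frailty $V>0$ has law $\mu$ and is independent of $Z$. Given $V$ and $Z=z$, the cumulative hazard of $X$ is $Vr(z)\Lambda(x)$, where $r(z)=e^{\beta\cdot z}$. The baseline $\Lambda$ is any continuous nondecreasing function with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. Set
\[
L(s)=\EE e^{-sV},\qquad A(s)=-\ln L(s),\qquad v=v(\mu)=\operatorname{ess\,inf}V .
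\]
The survival function to be estimated and its cumulative hazard are
\begin{equation}\label{model}
S(x\mid z)=L\big(r(z)\Lambda(x)\big),\qquad H(x\mid z)=A\big(r(z)\Lambda(x)\big).
\end{equation}
A constant factor can be moved between $V$ and $\Lambda$, so we normalize $\EE V=1$. The ordinary Cox model is the case $V\equiv1$.

The law of $Z$ is fixed and satisfies the following condition.

\begin{condition}\label{C1}
$Z$ takes its values in a known compact convex polytope $\cZ$ with nonempty interior and vertices $z_1,\dots,z_J$. Each $z_j$ is a vertex of a simplex, of some dimension $d\in\{0,\dots,p\}$, on which the law of $Z$ dominates a positive multiple of the $d$-dimensional Lebesgue measure. For $d=0$ this means that $z_j$ is an atom.
\end{condition}

This covers finite designs that span $\mathbb R^p$ affinely, densities bounded below on a box, and their products. We write $\varrho=\min_{z\in\cZ}r(z)$. Now fix $M\ge2$, $\gamma\ge0$ and a nondecreasing function $\omega$ with $\omega(s)=o(s)$ as $s\to\infty$.

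\begin{condition}\label{C2}
$\EE V=1$, $\EE e^{V/M}\le2$, $v\ge1/M$, and $A(s)\le vs+\omega(s)$ for $s\ge0$.
\end{condition}

Since $A'(s)$ decreases to $v$, \emph{every} law of mean one with $v>0$ and an exponential moment satisfies \ref{C2} for some $M$ and $\omega$. These two quantities serve only to state the results uniformly. No density or regular behaviour near $v$ is assumed.

\begin{condition}\label{C3}
$1/M\le|\beta|\le M$, and $S_C(t\mid z)\ge S(t\mid z)^\gamma/M$ for all $t\ge0$ and $z\in\cZ$.
\end{condition}

The second part holds if the censoring hazard is at most $\gamma$ times the failure hazard. It allows a censoring rate of $\gamma/(1+\gamma)$ in the tail, and any dependence of the censoring on $z$. We denote by $\cP_0$ the class of models satisfying \ref{C2} and \ref{C3}.

Put $\ell=\ln n$. The rarity of an event is measured by its \emph{depth}
\begin{equation}\label{depth}
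k(x,z)=\frac{(1+\gamma)H(x\mid z)}{\ell},\qquad k_*(x)=\min_{z\in\cZ}k(x,z).
\end{equation}
If $S_C=S^\gamma$, a subject with covariate $z$ is still under observation at time $x$ with probability $n^{-k(x,z)}$. Depths above $1$ are then beyond the data.

\subsection{Estimators}

We first estimate $H(\cdot\mid z_j)$ at each vertex by a local polynomial version of the Nelson--Aalen estimator, in the manner of \cite{LD}. Let $m=\lceil\sqrt\ell\,\rceil$, $w=e^{-\sqrt\ell}$, and let $\mathcal Q$ be the space of polynomials on $\mathbb R^p$ of degree less than $m$. Define the local risk set and its effective size by
\[
\mathcal R_j(t)=\{i: T_i\ge t,\ |Z_i-z_j|\le w\},\qquad
Y_j(t)=\inf_{q\in\mathcal Q,\ q(z_j)=1}\ \sum_{i\in\mathcal R_j(t)}q(Z_i)^2 .
\]
The function $Y_j$ is nonincreasing and at most $n$. Let $I_j=\{t:Y_j(t)\ge1\}$. For $t\in I_j$, the Riesz representation theorem gives unique weights $W_{ij}(t)$, vanishing for $i\notin\mathcal R_j(t)$, such that
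\begin{equation}\label{weights}
\sum_iW_{ij}(t)q(Z_i)=q(z_j)\quad\text{for all } q\in\mathcal Q,\qquad \sum_iW_{ij}(t)^2=\frac1{Y_j(t)} .
\end{equation}
We set
\[
\wh H_j(t)=\sum_{T_i\le t}\Delta_iW_{ij}(T_i),\qquad t\in I_j .
\]
For a finite design and large $n$, this is the Nelson--Aalen estimator of the group $Z=z_j$.

A triple $(\wt\mu,\wt\beta,\wt\Lambda)$, made of a frailty law, a regression parameter and a baseline, is called \emph{compatible} if $\wt\mu$ has mean one, $v(\wt\mu)\ge1/\ell$, $\int e^{u/\ell}\wt\mu(du)\le2$, $|\wt\beta|\le\ln\ell$, and
\begin{equation}\label{band}
\big|\wt A\big(e^{\wt\beta\cdot z_j}\wt\Lambda(t)\big)-\wh H_j(t)\big|\le\frac{\ell^2}{\sqrt{Y_j(t)}}\quad\text{for all } j \text{ and all } t\in I_j .
\end{equation}
Here $\wt A$ is the function $A$ associated with $\wt\mu$. For $0<\rho\le\ell$, a baseline $\wt\Lambda$ is called \emph{$\rho$-regular} if there are real numbers $b_0,b_1$ such that $|\wt\Lambda(t)-b_0-b_1\ln t|\le\ell\,t^{-\rho}$ for all $t\ge1$. The estimator is obtained in three steps.

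\begin{itemize}
\item \textbf{Step 1.} Choose a compatible triple for which $v(\wt\mu)$ is within $1/\ell$ of its supremum. Keep its frailty law $\wh\mu$, with Laplace transform $\wh L=e^{-\wh A}$.
\item \textbf{Step 2.} Choose a compatible triple whose baseline is $\rho$-regular, with $\rho$ within $1/\ell$ of the supremum of the possible values. If there is no such value, choose any compatible triple. Keep its components $\wh\beta$ and $\wh\Lambda$.
\item \textbf{Step 3.} Set
\begin{equation}\label{est}
\wh S(x\mid z)=\wh L\big(e^{\wh\beta\cdot z}\,\wh\Lambda(x)\big).
\end{equation}
\end{itemize}

If there is no compatible triple, put $\wh S=1$. The procedure uses only the data and $\cZ$. The bounds below hold on one measurable event for all admissible choices in Steps 1 and 2 simultaneously, so the selection rule plays no role.

\subsection{Rate of convergence for an arbitrary baseline}

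Let $\kappa$ be defined by \eqref{kappa} and put $a=2/\pi$. Differentiation gives
\begin{equation}\label{kprime}
\kappa'(k)=-\frac12\Big(1-\sqrt{(1-a^2/k^2)_+}\Big),\qquad \kappa(\infty)=0 .
\end{equation}
Hence $\kappa$ is positive and decreasing, and $\kappa(k)\ge(1-k)/2$. One has $\kappa(1)\approx0.105$, $\kappa(2)\approx0.051$, and $\kappa(k)\sim1/(\pi^2k)$ as $k\to\infty$. For $\alpha\ge0$, define
\begin{equation}\label{exponent}
e_\alpha(k,k_*)=\min\Big\{\kappa(k),\ \max\Big\{\frac{1-k_*}2,\ \frac{\alpha}{2\alpha+1+\gamma}\Big\}\Big\}.
\end{equation}

\begin{theorem}\label{T1}
Assume \ref{C1}, and let $k_0\in(0,1)$ and $\varepsilon>0$. With probability tending to one uniformly over $\cP_0$,
\[
\Big|\ln\frac{\wh S(x\mid z)}{S(x\mid z)}\Big|\le n^{-e_0(k(x,z),\,k_*(x))+\varepsilon}
\]
for all $z\in\cZ$ and all $x$ such that $k_*(x)\le k_0$.
\end{theorem}

The restriction concerns $k_*(x)$ and not the depth of the target. Take, for example, a binary covariate with hazard ratio $R>1$ and no censoring. For any $K<R$, the survival function of the high-risk group is estimated with polynomially small relative error down to $n^{-K}$, although the data of this group end near $1/n$. In the Cox model this follows from the identity $S_2=S_1^R$. Theorem \ref{T1} shows that the same range is available when that identity is distorted by an unknown frailty.

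\section{The rate of convergence for the Hall model}\label{hall}

To go beyond the observations of all groups, a model for the baseline is needed. Let $\alpha>0$.

\begin{condition}\label{C4}
For some $\theta\in[1/M,M]$ and $|b|\le M$,
\[
\Big|\Lambda(t)-b-\frac{\ln t}{\theta}\Big|\le Mt^{-\alpha v\varrho/\theta},\qquad t\ge1 .
\]
\end{condition}

This is an integrated form of the Hall condition of \cite{GJ}. We express its exponent in terms of the tail index of the lowest-risk subjects, which is $\theta/(v\varrho)$. Indeed, if $\Lambda(t)-\theta^{-1}\ln t$ converges, then $A'(\infty)=v$ gives
\begin{equation}\label{rv}
\frac{S(tx\mid z)}{S(t\mid z)}\longrightarrow x^{-vr(z)/\theta}\quad\text{as } t\to\infty .
\end{equation}
The conditional law is thus in the Fr\'echet domain if and only if $v>0$, and its index is then $\theta(z)=\theta/(vr(z))$. Condition \ref{C4} bears on the baseline only: the convergence in \eqref{rv} may be very slow. Let $\cP_\alpha$ be the class of models in $\cP_0$ that satisfy \ref{C4}.

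\begin{theorem}\label{T2}
Assume \ref{C1}, and let $\alpha,K,\varepsilon>0$. With probability tending to one uniformly over $\cP_\alpha$,
\[
\Big|\ln\frac{\wh S(x\mid z)}{S(x\mid z)}\Big|\le n^{-e_\alpha(k(x,z),\,k_*(x))+\varepsilon}
\]
for all $z\in\cZ$ and all $x$ such that $k(x,z)\le K$.
\end{theorem}

In particular, for each model in $\cP_\alpha$ and each $K$, there is $\delta>0$ such that
\[
\sup\Big\{\Big|\frac{\wh S(x\mid z)}{S(x\mid z)}-1\Big|:\ z\in\cZ,\ S(x\mid z)\ge n^{-K}\Big\}=O_{\PP}(n^{-\delta}).
\]

\section{Lower bounds}\label{lower}

\subsection{Optimality of the exponent}

Fix $v\in(0,1)$, $\theta>0$, $\beta\ne0$, $\gamma\ge0$ and a law of $Z$ on $\cZ$. The reference model $\PP_\circ$, with survival function $S_\circ$, is given by
\[
\Lambda_\circ(t)=\theta^{-1}\max\{\ln t,0\},\qquad V=v+(1-v)E,\qquad S_C=S_\circ^{\gamma},
\]
where $E$ is standard exponential. For $\gamma=0$ there is no censoring.

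\begin{theorem}\label{T3}
Let $\alpha\ge0$, let $M$ be large enough, and let $\omega(s)\ge\ln(2+2s)$, so that $\PP_\circ\in\cP_\alpha$. Let $z\in\cZ$ and $(x_n)$ be such that, under $\PP_\circ$, $k(x_n,z)\to k\in(0,\infty)$, and hence $k_*(x_n)\to k_*=k\varrho/r(z)$.

For every $\varepsilon>0$ there are models $\PP_n\in\cP_\alpha$, with the same $\beta$, $v$, law of $(Z,C)$ and limiting depths as $\PP_\circ$, such that every estimator $\check S_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\PP\in\{\PP_\circ,\PP_n\}}\PP\Big(\Big|\ln\frac{\check S_n}{S(x_n\mid z)}\Big|>n^{-e_\alpha(k,k_*)-\varepsilon}\Big)\ge\frac12 .
\]
\end{theorem}

The exponents of Theorems \ref{T1} and \ref{T2} are therefore minimax. The two terms in \eqref{exponent} have separate origins. The proofs show that the inner maximum is the optimal exponent when $\mu$ is known, in particular in the ordinary Cox model. The whole cost of not knowing $\mu$ is the cap $\kappa(k)$, which remains even if $\beta$, $\Lambda$ and $v$ are known.

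\subsection{What cannot be estimated}

Let $\mathcal M_0$ and $\mathcal M_+$ be the sets of laws on $(0,\infty)$ that have an exponential moment and satisfy $v=0$ and $v>0$ respectively. In the next statement we do not normalize the mean, since it can be absorbed in $\theta$.

\begin{theorem}\label{T4}
Let the baseline $\Lambda_\circ$, the parameter $\beta$ and the law of $(Z,C)$ be fixed and known, and let $z\in\cZ$.
\begin{enumerate}
\item For $K>1$, no estimator $\check S_n$ satisfies, for every $\mu\in\mathcal M_0$,
\[
\sup\Big\{\Big|\ln\frac{\check S_n(x)}{S(x\mid z)}\Big|:\ S(x\mid z)\ge n^{-K}\Big\}\xrightarrow{\ \PP\ }0 .
\]
\item For any sequence $\eta_n\to0$, no estimator $\check\theta_n$ satisfies $\PP(|\check\theta_n-\theta(z)|\le\eta_n)\to1$ for every $\mu\in\mathcal M_+$.
\end{enumerate}
\end{theorem}

The first assertion shows that $v>0$ cannot be dropped. The second, together with Theorem \ref{T2}, shows that extreme probabilities are much easier to estimate in this model than the tail index.

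\section{Conclusion}

Under \ref{C1}--\ref{C3}, an unspecified frailty leaves the polynomial range of the Cox model intact, and its cost in accuracy is described by the single function $\kappa$. With a Hall baseline, every polynomially small probability can be estimated.

The results have three limitations. They determine exponents, and leave factors $n^{o(1)}$ open. They rely on the multiplicative form of the frailty and on its independence from the covariates. Finally, \eqref{est} is defined by an infinite-dimensional search, for which we provide no algorithm. Since $\kappa$ is small beyond the data, the lower bound also shows that accurate extrapolation under an unspecified frailty can require very large samples.

\appendix

\section{Proofs of the results}

In Sections \ref{aux}--\ref{pT2}, the positive constants $c$ and the terms $O(\cdot)$ and $o(1)$ are uniform over the class of models, over compatible triples, and over the stated ranges of the arguments. They may depend on $M,\gamma,\omega,\alpha,K,k_0$, on $\cZ$ and on the law of $Z$. We take $n$ large and put
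\[
N=\frac{\ell}{(1+\gamma)v},\qquad \delta(s)=n^{-(1-s/N)/2}.
\]
Since $vs\le A(s)\le vs+\omega(s)$, the number $s=r(z)\Lambda(x)$ satisfies
\begin{equation}\label{sk}
s/N\le k(x,z),\qquad\text{and}\qquad k(x,z)=s/N+o(1)\ \text{ if } s=O(\ell).
\end{equation}

\subsection{Auxiliary results}\label{aux}

\begin{lemma}\label{L1}
Suppose that $\EE V=1$, $V\ge v$ and $\EE e^{V/M}\le2$. Then $A'(0)=1$ and $v\le A'\le1$ on $[0,\infty)$. For each $s\ge0$, $A$ extends analytically to the disc of centre $s$ and radius $1/(2M)$, on which $|A-A(s)|\le1$. In particular $|A^{(i)}(s)|\le i!\,(2M)^i$ for $i\ge1$, and $|A'|\le4M$ on the disc of half that radius.
\end{lemma}

\begin{proof}
Let $\EE_s$ be the expectation under the law $e^{-su}\mu(du)/L(s)$, which is stochastically smaller than $\mu$. Then $A'(s)=\EE_sV\in[v,1]$. For complex $|\zeta|\le1/(2M)$,
\[
\Big|\frac{L(s+\zeta)}{L(s)}-1\Big|=|\EE_se^{-\zeta V}-1|\le\EE e^{V/(2M)}-1\le\sqrt2-1 .
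\]
Take the logarithm and apply Cauchy's estimates.
\end{proof}

\begin{lemma}\label{L2}
There is an event $\Omega_n$, with probability tending to one uniformly over $\cP_0$, on which the following holds for every $j$:
\begin{enumerate}
\item $|\wh H_j(t)-H(t\mid z_j)|\le\ell^2/\sqrt{Y_j(t)}$ for all $t\in I_j$;
\item for each fixed $k_0<1$, $Y_j(t)\ge n^{1-k(t,z_j)-o(1)}$ whenever $k(t,z_j)\le k_0$.
\end{enumerate}
In particular, the true triple $(\mu,\beta,\Lambda)$ is compatible on $\Omega_n$.
\end{lemma}

\begin{proof}
(1) Since $S(t\mid z)\le e^{-v\varrho\Lambda(t)}$, there is a constant $c_0$ such that $\max_i\Lambda(T_i)\le c_0\ell$ with probability at least $1-1/n$. It suffices to consider times with $\Lambda(t)\le c_0\ell$.

Put $\varphi_t(z)=r(z)A'(r(z)\Lambda(t))$, so that $dH(t\mid z)=\varphi_t(z)\,d\Lambda(t)$ and $\varphi_t=O(1)$. The processes
\[
\mathsf M_i(t)=\Delta_i\mathbf 1_{T_i\le t}-\int_0^t\mathbf 1_{T_i\ge u}\,\varphi_u(Z_i)\,d\Lambda(u)
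\]
are orthogonal martingales in the filtration of the observations (see \cite{ABGK}), and the weights are predictable. For $t\in I_j$,
\begin{equation}\label{decomp}
\wh H_j(t)-H(t\mid z_j)=\sum_i\int_0^tW_{ij}\,d\mathsf M_i+\int_0^t\Big(\sum_iW_{ij}(u)\varphi_u(Z_i)-\varphi_u(z_j)\Big)d\Lambda(u).
\end{equation}

By Lemma \ref{L1}, $\varphi_u(z)$ is a bounded analytic function of $\xi=\beta\cdot(z-z_j)$ in a disc $|\xi|\le c/\ell$. Its Taylor polynomial of degree $m-1$ belongs to $\mathcal Q$. On the ball $|z-z_j|\le w$, the remainder is at most $(O(\ell w))^m\le n^{-3/4}$. By \eqref{weights}, $\sum_i|W_{ij}|\le\sqrt{n/Y_j}$. As $Y_j$ is nonincreasing, the last term of \eqref{decomp} is $O(\ell n^{-1/4})/\sqrt{Y_j(t)}$.

For $y=1,2,4,\dots$, $y\le n$, restrict the stochastic integral in \eqref{decomp} to the predictable set where $Y_j\ge y$ and $\Lambda\le c_0\ell$. By \eqref{weights}, the resulting martingale has predictable variation $O(\ell/y)$. By Doob's inequality, its absolute value ever exceeds $\ell^2/(2\sqrt{2y})$ with probability $O(\ell^{-3})$. Take a union bound over the $O(\ell)$ values of $y$, and use the value with $y\le Y_j(t)<2y$. This proves (1).

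(2) We use the Remez inequality \cite{BE}: for a real polynomial $q$ of degree at most $m$, an interval $I$ and a measurable $F\subset I$ of positive measure,
\[
\sup_I|q|\le(4|I|/|F|)^m\sup_F|q| .
\]
If $q\in\mathcal Q$ and $q(z_j)=1$, it follows that $|q|\ge8^{-m}$ on at least half of every segment issued from $z_j$. Shrink the simplex of \ref{C1} towards $z_j$ by a factor of order $w$ and integrate over these segments. This gives
\[
\PP\big(|Z-z_j|\le w,\ |q(Z)|\ge8^{-m}\big)\ge cw^p ,
\]
which is also clear if $z_j$ is an atom.

If $k(t,z_j)\le1$ and $|z-z_j|\le w$, then $|H(t\mid z)-H(t\mid z_j)|=O(\ell w)=o(1)$. By \ref{C3}, $\PP(T\ge t\mid Z=z)\ge cn^{-k(t,z_j)}$. The sets
\[
B_{t,q}=\{T\ge t,\ |Z-z_j|\le w,\ |q(Z)|\ge8^{-m}\}
\]
form a class of Vapnik--Chervonenkis dimension $O(m^p)$. By the relative deviation inequality \cite[Theorem 5.1]{BBL}, with probability at least $1-1/n$ each of them contains at least $n\PP(B_{t,q})/2-O(m^p\ell)$ observations. Therefore
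\[
Y_j(t)\ge64^{-m}\big(cw^pn^{1-k(t,z_j)}-O(m^p\ell)\big).
\]
Since $64^{-m}w^p=n^{-o(1)}$, this proves (2).
\end{proof}

The next lemma separates the three components of the model.

\begin{lemma}\label{L3}
Fix $k_0\in(0,1)$. On $\Omega_n$, every compatible triple satisfies
\begin{align}
|\wt\beta-\beta|&\le n^{-1/2+o(1)},\label{sb}\\
|\wt A(s)-A(s)|&\le n^{o(1)}\delta(s)&&\text{for } 0\le s\le k_0N,\label{sA}\\
|\wt\Lambda(t)-\Lambda(t)|&\le n^{-(1-k_*(t))/2+o(1)}&&\text{if } k_*(t)\le k_0 .\label{sL}
\end{align}
\end{lemma}

\begin{proof}
Put $r_j=r(z_j)$ and $\wt r_j=e^{\wt\beta\cdot z_j}$. Number the vertices so that $r_1=\varrho$ is the smallest of the $r_j$ and $r_2$ the largest. Let $R_j=r_j/r_1$ and $\wt R_j=\wt r_j/\wt r_1$. By \ref{C1} and \ref{C3}, $1+c\le R_2=O(1)$. Also $\wt R_j\le\ell^{O(1)}$.

Define $G=\wt A^{-1}\circ A$ on $[0,\infty)$. Lemma \ref{L1} applies to $\wt\mu$ with $1/\ell$ and $\ell$ in place of $v$ and $M$. Hence $\wt A^{-1}$ is $\ell$-Lipschitz, $G(0)=0$ and $G'(0)=1$. By the chain rule, each derivative of $G$ of fixed positive order is bounded on $[0,\infty)$ by a power of $\ell$.

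Suppose that $r_j\Lambda(t)\le k_0N$. By \eqref{sk} and Lemma \ref{L2}, we have $t\in I_j$, and the right side of \eqref{band} is at most $n^{o(1)}\delta(r_j\Lambda(t))$. Both triples satisfy \eqref{band}. Subtracting and applying $\wt A^{-1}$, we obtain
\begin{equation}\label{star}
\big|\wt r_j\wt\Lambda(t)-G(r_j\Lambda(t))\big|\le n^{o(1)}\delta(r_j\Lambda(t)).
\end{equation}
Eliminate $\wt\Lambda(t)$ between the indices $j$ and $1$. The variable $u=r_1\Lambda(t)$ takes every nonnegative value, so the functions
\[
D_j(u)=G(R_ju)-\wt R_jG(u)
\]
satisfy
\begin{equation}\label{D}
|D_j(u)|\le n^{o(1)}\delta(R_ju)\quad\text{for } 0\le R_ju\le k_0N .
\end{equation}

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Then $\|D_j\|\le n^{-1/2+o(1)}$. For fixed integers $i<d$, the Landau--Kolmogorov inequality on an interval \cite[Chapter 2]{DL} reads
\[
\|D^{(i)}\|\le c_d\,\|D\|^{1-i/d}\big(\|D\|+\|D^{(d)}\|\big)^{i/d}.
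\]
Here $\|D_j^{(d)}\|$ is bounded by a power of $\ell$, and $d$ can be taken as large as we wish. Thus
\[
\|D_j'\|+\|D_j''\|\le n^{-1/2+o(1)} .
\]
Now $D_j'(0)=R_j-\wt R_j$, and the vectors $z_j-z_1$ span $\mathbb R^p$. This proves \eqref{sb}.

Write $R=R_2$ and $\wt R=\wt R_2$. From $R^2G''(Ru)=\wt RG''(u)+D_2''(u)$ for $0\le u\le1/R$, we get
\[
\|G''\|\le\frac{\wt R}{R^2}\|G''\|+\|D_2''\| .
\]
Since $\wt R/R^2\le1-c$, it follows that $\|G''\|\le n^{-1/2+o(1)}$. The function $g(u)=G(u)-u$ has $g(0)=g'(0)=0$, so $\|g\|\le n^{-1/2+o(1)}$ as well. To leave the unit interval, use
\[
g(Ru)=\wt Rg(u)+(\wt R-R)u+D_2(u).
\]
Any $s\le k_0N$ is reached from $[0,1]$ in $O(\ln\ell)$ steps, which multiply the errors by at most $\ell^{O(1)}$. As $\delta$ is increasing, \eqref{D} gives
\begin{equation}\label{g}
|g(s)|\le n^{o(1)}\delta(s),\qquad 0\le s\le k_0N .
\end{equation}
Since $A=\wt A\circ G$ and $\wt A$ is $1$-Lipschitz, \eqref{sA} follows. Finally, \eqref{star} with $j=1$, together with \eqref{g}, \eqref{sb} and \eqref{sk}, gives \eqref{sL}.
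\end{proof}

The next lemma is a weighted form of the classical two-constants theorem.

\begin{lemma}\label{L4}
Let $f$ be analytic for $\re\sigma>0$, continuous for $\re\sigma\ge0$, and bounded by $1$. Let $\eta\ge0$, and suppose that $|f(\sigma)|\le n^{-(1-\sigma)/2+\eta}$ for $0\le\sigma\le a$. Then $|f(k)|\le n^{-\kappa(k)+\eta}$ for every $k\ge0$.
\end{lemma}

\begin{proof}
Only $k>a$ needs a proof. The map $\zeta\mapsto\sqrt{\zeta^2+a^2}$ sends the right half-plane onto the right half-plane slit along $(0,a]$. A boundary point $iy$ goes to $\sqrt{a^2-y^2}$ if $|y|\le a$, and to the imaginary axis otherwise. The function $\ell^{-1}\ln|f(\sqrt{\zeta^2+a^2})|$ is subharmonic and nonpositive. It is therefore bounded by the Poisson integral of its boundary majorant
\[
\Big(\eta-\frac12+\frac12\sqrt{a^2-y^2}\Big)\mathbf 1_{|y|<a}.
\]
At $\zeta=\sqrt{k^2-a^2}$, the Poisson integral of $\mathbf 1_{|y|<a}$ equals $(2/\pi)\arcsin(a/k)$, which is at most $1$. That of $\sqrt{(a^2-y^2)_+}$ equals $k-\sqrt{k^2-a^2}$, because $\re(\sqrt{\zeta^2+a^2}-\zeta)$ is bounded and harmonic with these boundary values. The result follows from \eqref{kappa}.
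\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We work on $\Omega_n$. The true triple is compatible, so Step 1 gives $v(\wh\mu)\ge v'$, where $v'=v-1/\ell$. Both $\mu$ and $\wh\mu$ are then supported in $[v',\infty)$, and
\[
f(\sigma)=\tfrac12e^{v'N\sigma}\big(\wh L(N\sigma)-L(N\sigma)\big)
\]
is bounded by $1$ for $\re\sigma\ge0$. Apply \eqref{sA} with $a$ in place of $k_0$. Since $L(s)\le e^{-vs}$, it gives $|f(\sigma)|\le n^{-(1-\sigma)/2+o(1)}$ on $[0,a]$. By Lemma \ref{L4} and \ref{C2}, for $s\le KN$ with any fixed $K$,
\[
\Big|\frac{\wh L(s)}{L(s)}-1\Big|\le2e^{s/\ell+\omega(s)}|f(s/N)|\le n^{-\kappa(s/N)+o(1)} .
\]
The right side tends to zero, because $\kappa(K)>0$. Hence $|\wh A(s)-A(s)|$ obeys a bound of the same form.

Take $s=r(z)\Lambda(x)$, with $k(x,z)\le K$. By \eqref{sk}, $\kappa(s/N)\ge\kappa(k(x,z))$. Using \eqref{sb} and the fact that $\wh A$ is $1$-Lipschitz, we find
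\begin{align}
\Big|\ln\frac{\wh S(x\mid z)}{S(x\mid z)}\Big|
&\le|\wh A(s)-A(s)|+\big|e^{\wh\beta\cdot z}\wh\Lambda(x)-s\big|\notag\\
&\le n^{-\kappa(k(x,z))+o(1)}+n^{-1/2+o(1)}+O\big(|\wh\Lambda(x)-\Lambda(x)|\big).\label{total}
\end{align}
If $k_*(x)\le k_0$, then $\Lambda(x)=O(\ell)$, so $k(x,z)$ is bounded on $\cZ$ and \eqref{total} applies. The last term is bounded by \eqref{sL}. \qed

\subsection{Proof of Theorem \ref{T2}}\label{pT2}

In view of \eqref{total}, it remains to bound $|\wh\Lambda(x)-\Lambda(x)|$ on $\Omega_n$. Put
\[
\rho=\frac{\alpha v\varrho}{\theta},\qquad h=\frac{\alpha}{2\alpha+1+\gamma},\qquad t_*=n^{h/\rho}.
\]
By \ref{C4} and \eqref{sk}, both $k_*(t_*)$ and $k_*(2t_*)$ equal $1-2h+o(1)$. For $x\le t_*$, the bound \eqref{sL} applies, and $(1-k_*(x))/2\ge h-o(1)$. This is the required estimate.

Now let $x\ge t_*$ and $k(x,z)\le K$. Then $\ln x=O(\ell)$ and $(1-k_*(x))/2\le h+o(1)$. The true baseline is $\rho$-regular, so $\wh\Lambda$ is $\wh\rho$-regular for some $\wh\rho\ge\rho-1/\ell$. Hence there is an affine function $\psi$ such that
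\[
\big|\wh\Lambda(t)-\Lambda(t)-\psi(\ln t)\big|\le\ell\,t^{-\rho+1/\ell}+Mt^{-\rho}\le n^{-h+o(1)}
\]
for $t\ge t_*$ with $\ln t=O(\ell)$. By \eqref{sL}, $|\psi|\le n^{-h+o(1)}$ at $\ln t_*$ and at $\ln t_*+\ln2$. Being affine, $\psi$ satisfies the same bound at $\ln x$, up to a factor $O(\ell)$. Thus $|\wh\Lambda(x)-\Lambda(x)|\le n^{-h+o(1)}$. \qed

\subsection{Proof of Theorem \ref{T3}}

Fix $\eta=\min\{\varepsilon,1\}/4$; constants may now depend on $\eta$ and $k$. We construct one sequence of alternatives for each term of the minimum in \eqref{exponent}, and use the one corresponding to the smaller term.

In both constructions, the $\chi^2$-divergence of one observation from $\PP_\circ$ is $o(1/n)$. The total variation distance between the laws of the samples therefore tends to zero. The two values of $\ln S(x_n\mid z)$ differ by more than $2n^{-e-\varepsilon}$, where $e$ is the term in question. No estimate can be within $n^{-e-\varepsilon}$ of both, so the two error probabilities add up to at least $1-o(1)$, which proves the theorem.

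\medskip\noindent\emph{Perturbation of the frailty law.}
For $\re\sigma\ge0$ and $y>0$, let $\Gamma(\sigma,y)=\ln|(\sigma+y)/(\sigma-y)|\ge0$. Consider the measure
\[
\nu(dy)=\frac{\sqrt{a^2-y^2}}{2\pi y}\,dy\quad\text{on }(0,a).
\]
We claim that
\begin{equation}\label{pot}
\int\Gamma(\sigma,y)\,\nu(dy)=\kappa(\sigma),\qquad\sigma>0 .
\end{equation}
The left side is continuous and vanishes at infinity. By the formula for the Hilbert transform of the semicircle, its derivative is
\[
-\frac1{2\pi\sigma}\,\mathrm{p.v.}\!\int_{-a}^a\frac{\sqrt{a^2-y^2}}{\sigma-y}\,dy=-\frac{\sigma-\sqrt{(\sigma^2-a^2)_+}}{2\sigma}.
\]
This agrees with \eqref{kprime} and proves \eqref{pot}.

Let $\nu_0$ be $\nu$ with the intervals $(0,\eta_0)$ and $(k+\eta-\eta_0,k+\eta+\eta_0)$ removed, and let $U(\sigma)=\int\Gamma(\sigma,y)\nu_0(dy)$. Uniformly in $\sigma\ge\eta$, the removed parts contribute $O(\eta_0\ln(1/\eta_0))$ to \eqref{pot}. We can thus fix $\eta_0$ such that
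\[
\kappa-\eta/2\le U\le\kappa\quad\text{on }[\eta,\infty).
\]
The measure $\nu_0$ is finite. Choose finitely many points $y_{n,i}$ in its support such that $\ell^{-1}$ times their counting measure converges weakly to $\nu_0$. Form the Blaschke product
\[
B_n(\sigma)=\prod_i\frac{\sigma-y_{n,i}}{\sigma+y_{n,i}},\qquad |B_n|\le1\ \text{ for }\re\sigma\ge0 .
\]
If complex numbers $\sigma_n$ converge to a real $\sigma\ge\eta$, then
\begin{equation}\label{descent}
\limsup_n\ \ell^{-1}\ln|B_n(\sigma_n)|\le-U(\sigma).
\end{equation}
To see this, truncate $\Gamma$ at a constant level, use weak convergence, and let the level increase. At $\sigma=k+\eta$, which is outside the support of $\nu_0$, no truncation is needed, and the limit exists and equals $-U(\sigma)$.

Define the real rational function
\[
f(s)=n^{-2\eta}\,\frac{s^2}{(s+2\eta N)^4}\,B_n\Big(\eta+\frac sN\Big).
\]
It has no pole in $\re s\ge-\eta N$. In that half-plane, $|f(s)|\le n^{-2\eta}|s+2\eta N|^{-2}$. Inversion along the line $\re s=-\eta N$ shows that $f$ is the Laplace transform of a real function $\phi$ on $(0,\infty)$ with
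\[
|\phi(u)|\le\frac{n^{-2\eta}}{2\eta N}\,e^{-\eta Nu}.
\]
For large $n$, this is at most half the density of $(1-v)E$. Also $f(0)=f'(0)=0$. Adding $\phi(\cdot-v)$ to the density of $V$ therefore gives a probability density with mean one, which lies between $1/2$ and $3/2$ times the original density. Let $\PP_n$ be the resulting model, with the other components unchanged. It belongs to $\cP_\alpha$ for $M$ large, its depths differ from those of $\PP_\circ$ by $O(1/\ell)$, and
\[
L_n(s)=L_\circ(s)+e^{-vs}f(s),\qquad L_\circ(s)=\frac{e^{-vs}}{1+(1-v)s}.
\]

Apply Cauchy's estimate to $f$ on discs of radius one. For $s\le N$, use \eqref{descent}, compactness, and the inequality $\kappa(\sigma+\eta)\ge(1-\sigma-\eta)/2$. For $s>N$, use $|B_n|\le1$. We obtain, uniformly in $s\ge0$,
\begin{equation}\label{fbound}
|f(s)|+|f'(s)|\le n^{-\eta+o(1)}\min\{1,\delta(s)\}.
\end{equation}
With $s=r(Z)\Lambda_\circ(T)$, the likelihood ratio of one observation is $L_n'(s)/L_\circ'(s)$ if $\Delta=1$, and $L_n(s)/L_\circ(s)$ if $\Delta=0$. Since $|L_\circ'|\ge vL_\circ$, both differ from $1$ by $O\big((1+s)(|f(s)|+|f'(s)|)\big)$. Under $\PP_\circ$, the variable $s$ has survival function $L_\circ^{1+\gamma}$, hence a density at most $(1+\gamma)e^{-(1+\gamma)vs}$. As $\delta(s)^2=n^{-1}e^{(1+\gamma)vs}$, \eqref{fbound} gives
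\[
\chi^2\le n^{-2\eta+o(1)}\int_0^\infty(1+s)^2\min\big\{e^{-(1+\gamma)vs},n^{-1}\big\}\,ds=n^{-1-2\eta+o(1)} .
\]
On the other hand, $s_n=r(z)\Lambda_\circ(x_n)$ satisfies $s_n/N\to k$, so
\[
\Big|\frac{L_n(s_n)}{L_\circ(s_n)}-1\Big|\ge|f(s_n)|=n^{-2\eta-U(k+\eta)+o(1)}\ge n^{-\kappa(k)-2\eta+o(1)} .
\]
The ratio lies in $[1/2,3/2]$, so its logarithm is of the same order. This is the required separation for $e=\kappa(k)$.

\medskip\noindent\emph{Perturbation of the baseline.}
This part works for any frailty law satisfying \ref{C2}. Put
\[
k'=\min\Big\{k_*,\frac{1+\gamma}{2\alpha+1+\gamma}\Big\},\qquad
u_n=\min\Big\{\Lambda_\circ(x_n)-1,\frac{k'N}{\varrho}\Big\},\qquad d_n=n^{-(1-k')/2-\eta}.
\]
Then $\varrho u_n/N\to k'$, and $(1-k')/2$ is the inner maximum in \eqref{exponent}. Define $\PP_n$ by replacing the baseline with
\[
\Lambda_n=\Lambda_\circ+d_n\min\{(\Lambda_\circ-u_n)_+,1\}.
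\]
Condition \ref{C3} is preserved, since $\Lambda_n\ge\Lambda_\circ$. For $\alpha>0$, condition \ref{C4} holds with $b=d_n$. Indeed, the remainder is at most $d_n$ and vanishes when $\Lambda_\circ(t)\ge u_n+1$. For smaller $t$,
\[
t^{-\alpha v\varrho/\theta}\ge n^{-\alpha k'/(1+\gamma)-o(1)}\ge d_n,
\]
because $\alpha k'/(1+\gamma)\le(1-k')/2$.

By Lemma \ref{L1}, the ratios of the survival functions and of the hazards of the two models are $1+O(d_n)$. They equal $1$ as long as $\Lambda_\circ\le u_n$. Consequently
\[
\chi^2=O(d_n^2)\,\PP_\circ(\Lambda_\circ(T)>u_n)\le O(d_n^2)\,e^{-(1+\gamma)v\varrho u_n}=n^{-1-2\eta+o(1)} .
\]
The two values of $H(x_n\mid z)$ differ by an amount between $vr(z)d_n$ and $r(z)d_n$. This is the required separation for $e=(1-k')/2$. \qed

\subsection{Proof of Theorem \ref{T4}}

In each case, suppose that such an estimator exists. Starting from a law $\mu_0$, we choose inductively sample sizes $n_j\uparrow\infty$ and laws
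\[
\mu_j=(1-\epsilon_j)\mu_{j-1}+\epsilon_j\,\mathrm{Dirac}(v_j),\qquad 0<v_j\le1,
\]
with $\epsilon_1\le1/4$, $\epsilon_{j+1}\le\epsilon_j/2$ and $n_j\epsilon_j\to0$. The $\mu_j$ converge in total variation to a law $\mu_\infty$. This law has an exponential moment if $\mu_0$ has one, and $\mu_\infty\ge\mu_j/2$ for all $j$. The laws of a sample of size $n_j$ under $\mu_{j-1}$ and under $\mu_\infty$ are within $2n_j\epsilon_j\to0$ in total variation.

(1) Take $\mu_0\in\mathcal M_0$, so that all $\mu_j$ and $\mu_\infty$ are in $\mathcal M_0$. Choose $n_j$ large, and $x_j$ with $S(x_j\mid z)=n_j^{-K}$ under $\mu_{j-1}$, such that $\check S_{n_j}(x_j)\le2n_j^{-K}$ with probability at least $1-1/j$ under $\mu_{j-1}$. Put
\[
\epsilon_j=n_j^{-(1+K)/2},\qquad v_j=\min\Big\{1,\frac1{r(z)\Lambda_\circ(x_j)}\Big\}.
\]
Under $\mu_\infty$, we still have $\check S_{n_j}(x_j)\le2n_j^{-K}$ with probability tending to one. But now $S(x_j\mid z)\ge\epsilon_j\exp(-1)/2$, and $\epsilon_jn_j^K\to\infty$. This contradicts consistency at $\mu_\infty$.

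(2) Take $\mu_0=\mathrm{Dirac}(1)$, $v_j=1/2+2^{-j-1}$ and $\epsilon_j=n_j^{-2}$. Then $\mu_\infty\in\mathcal M_+$ has lower endpoint $1/2$. The values $\theta_{j-1}$ and $\theta_\infty$ of $\theta(z)$ under $\mu_{j-1}$ and $\mu_\infty$ are distinct and do not depend on the choice of the $n_i$. Choose $n_j$ so large that $2\eta_{n_j}<|\theta_{j-1}-\theta_\infty|$, and that $|\check\theta_{n_j}-\theta_{j-1}|\le\eta_{n_j}$ with probability at least $1-1/j$ under $\mu_{j-1}$. Under $\mu_\infty$, it follows that $|\check\theta_{n_j}-\theta_\infty|>\eta_{n_j}$ with probability tending to one, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{AB} J. H. Abbring and G. J. van den Berg, The unobserved heterogeneity distribution in duration analysis, \emph{Biometrika} 94 (2007), 87--99.

\bibitem{ABGK} P. K. Andersen, {\O}. Borgan, R. D. Gill and N. Keiding, \emph{Statistical Models Based on Counting Processes}, Springer, 1993.

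\bibitem{BO} M. Bladt and C. {\O}hlenschl{\ae}ger, Heterogeneous extremes in the presence of random covariates and censoring, arXiv:2406.06113.

\bibitem{BR} M. Bladt and I. Rodionov, Censored extreme value estimation, arXiv:2312.10499.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.

\bibitem{BG} H. J. Brown and Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, \emph{SIAM J. Math. Anal.} 56 (2024).

\bibitem{Cox} D. R. Cox, Regression models and life-tables, \emph{J. Roy. Statist. Soc. B} 34 (1972), 187--220.

\bibitem{dHF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

\bibitem{dV} C. de Valk, Approximation of high quantiles from intermediate quantiles, arXiv:1307.6501.

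\bibitem{DT} L. Demanet and A. Townsend, Stable extrapolation of analytic functions, \emph{Found. Comput. Math.} 19 (2019), 297--331.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{Do} D. L. Donoho, One-sided inference about functionals of a density, \emph{Ann. Statist.} 16 (1988), 1390--1420.

\bibitem{EFG} J. H. J. Einmahl, A. Fils-Villetard and A. Guillou, Statistics of extremes under random censoring, \emph{Bernoulli} 14 (2008), 207--227.

\bibitem{ER} C. Elbers and G. Ridder, True and spurious duration dependence: the identifiability of the proportional hazard model, \emph{Rev. Econom. Stud.} 49 (1982), 403--409.

\bibitem{GJ} I. Grama and K. Jaun\^atre, Estimation of extreme survival probabilities with Cox model, arXiv:1805.01638.

\bibitem{GS} I. Grama and V. Spokoiny, Statistics of extremes by oracle estimation, \emph{Ann. Statist.} 36 (2008), 1619--1648.

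\bibitem{HW} P. Hall and A. H. Welsh, Best attainable rates of convergence for estimates of parameters of regular variation, \emph{Ann. Statist.} 12 (1984), 1079--1084.

\bibitem{HS} J. Heckman and B. Singer, A method for minimizing the impact of distributional assumptions in econometric models for duration data, \emph{Econometrica} 52 (1984), 271--320.

\bibitem{Ho} J. L. Horowitz, Semiparametric estimation of a proportional hazard model with unobserved heterogeneity, \emph{Econometrica} 67 (1999), 1001--1028.

\bibitem{KRLR} R. A. Kortram, A. C. M. van Rooij, A. J. Lenstra and G. Ridder, Constructive identification of the mixed proportional hazards model, \emph{Statist. Neerlandica} 49 (1995), 269--281.

\bibitem{KLF} M. R. Kosorok, B. L. Lee and J. P. Fine, Robust inference for univariate proportional hazards frailty regression models, \emph{Ann. Statist.} 32 (2004), 1448--1491.

\bibitem{LD} G. Li and H. Doss, An approach to nonparametric regression for life history data using local linear fitting, \emph{Ann. Statist.} 23 (1995), 787--823.

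\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

\bibitem{VMS} J. W. Vaupel, K. G. Manton and E. Stallard, The impact of heterogeneity in individual frailty on the dynamics of mortality, \emph{Demography} 16 (1979), 439--454.

\end{thebibliography}

\end{document}
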